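# A Coordination Limit for the Stabilization of Distributed Linear Systems under Mobile Denial-of-Service

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider interconnected linear systems whose controllers receive periodic transmissions over several channels. A Denial-of-Service (DoS) attacker moves among the channels, subject to constraints on extent, frequency and duration. We assume that the eigenvalues in the closed right half-plane have geometric multiplicity one, and that packets can carry the state and acknowledgments. First, we give a necessary and sufficient condition for exponential input-to-state stabilization with an arbitrarily small margin on the DoS rates: each mode must grow more slowly than a *coordination capacity*. Necessity holds for all causal protocols and controllers, and a linear controller achieves the bound. Second, we evaluate the capacity. For instance, let a mode $\lambda$ be shared by two actuators on separate channels with transmission period $\Delta$. The exact condition is $|e^{\lambda\Delta}|<3$ if at most one channel is jammed at a time, and $|e^{\lambda\Delta}|<1+\sqrt2$ if pulses jam one channel per transmission on average. Hence, unlike in the centralized case, the tolerable amount of DoS depends on the plant even with unlimited data rate.

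## I. Introduction

Large cyber-physical systems are operated by many controllers that act on one physical process and obtain their data from a network. Their redundancy is often regarded as a protection against Denial-of-Service (DoS), since one controller can take over when another is cut off. However, a controller that receives a packet need not know which of the others received it. An attacker who moves between channels can exploit this uncertainty without ever disconnecting the plant.

This paper determines how much instability can be controlled against such an attacker.

In [2], De Persis and Tesi describe DoS by an average dwell time $\tau_D$ and a duty cycle $1/T$. In [3], Feng and Tesi settle the centralized problem. With a predictor at the actuator, every stabilizable linear plant tolerates DoS with
$$\frac1T+\frac{\Delta}{\tau_D}<1, \tag{1}$$
and this bound is optimal. The plant enters the bound when the data rate is limited [4]. In [1], Feng, Tesi and De Persis consider $N$ interconnected subsystems that are attacked simultaneously. Under a small-gain hypothesis they obtain a sufficient bound on $1/T+N\Delta/\tau_D$. They leave open the cases where DoS affects a time-varying fraction of the subsystems, or affects them asynchronously.

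Stability conditions for particular controllers under multi-channel DoS appear in [5], [6]. Multi-hop networks with one controller are studied in [7], [8], and random losses on the links from local controllers to a remote one in [9]. To our knowledge, no necessary and sufficient condition over all controllers is available for the mobile attacks proposed in [1].

Two other lines of work are close to ours. In [10], Ranade and Sahai compute the zero-error control capacity of a scalar plant with an unpredictable input gain. Their model allows no processing at the actuator, which is precisely what makes (1) independent of the plant. In distributed computing, the two generals problem [11] and the mobile link failures of [13] are classical obstacles to exact agreement. In [12], it is shown that two agents with at most one lost message per round cannot approach agreement at a rate better than $1/3$. Our converse is inspired by the indistinguishability arguments of that literature.

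We make two contributions. Both assume that the eigenvalues with nonnegative real part have geometric multiplicity one, and neither requires weak coupling.

First, we consider single-hop networks whose packets can carry the state and acknowledgments. We characterize stabilizability, with an arbitrarily small margin on the rates, under any finite set of linear frequency and duration budgets (Theorem 1). The converse constructs a *signed* distribution of admissible attacks under which all the relevant controllers behave as if they were permanently disconnected.

Second, we compute the resulting bounds. Suppose that each subsystem has its own channel and can act on every unstable mode, and that $1/T$ and $1/\tau_D$ are averages over the subsystems. Theorem 2 then gives three regimes:

- If $1/T+N\Delta/\tau_D<1$, any degree of instability can be controlled.
- If $1/T+\Delta/\tau_D\ge1$, none can.
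- In between, there is a finite positive threshold on $\Delta\operatorname{Re}\lambda$.

We obtain the threshold in closed form for $N=2$ and, under pulse attacks, in the limit $N\to\infty$. Theorem 3 shows that a finite limit persists on undirected multi-hop networks, unless some actuator of the mode can never be cut off.

Section II describes the framework and Section III proves the main result. Section IV derives the explicit bounds. Section V gives examples and Section VI concludes.

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the sum of absolute values, and $\|d\|_\infty$ for the supremum norm of a signal. The symbol $\mathbf 1$ is the all-ones vector or function, and $w^*$ is the conjugate transpose of $w$. Inequalities between vectors and the positive part $[\cdot]_+$ are entrywise. For a set $J$, $\langle J\rangle$ denotes the unit mass at $J$.

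## II. Framework

### A. Networked distributed system

Consider the $N$ subsystems of [1], with bounded measurable disturbances $d_i$:
$$\dot x_i=A_ix_i+B_iu_i+\sum_{j\in N_i}H_{ij}x_j+d_i .$$
In stacked form,
$$\dot x=Ax+\sum_{i=1}^N\bar B_iu_i+d. \tag{2}$$
Let $\Lambda$ be the set of eigenvalues of $A$ with $\operatorname{Re}\lambda\ge0$ and $\operatorname{Im}\lambda\ge0$.

**Assumption 1** (*Modes*). Every $\lambda\in\Lambda$ has geometric multiplicity one. ∎

This holds for generic data and allows Jordan blocks. Let $w_\lambda$ be a unit vector with $w_\lambda^*A=\lambda w_\lambda^*$. The controllers that can act on the mode $\lambda$ form the set
$$I_\lambda:=\{i:\ w_\lambda^*\bar B_i\ne0\}.$$

There are $M$ channels, used at the instants $t_k=k\Delta$. Controller $i$ is located at actuator $i$ and listens to a set $\mathcal L_i$ of channels. As in [1], all its measurements, including the local ones, come through the network.

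Let $J_k$ be the set of channels under DoS at $t_k$, with $J_{-1}:=\emptyset$. At $t_k$, controller $i$ receives the packets on the channels in $\mathcal L_i\setminus J_k$, labelled by channel. The network of [1] has $M=1$. We speak of *private channels* if $M=N$ and $\mathcal L_i=\{i\}$.

**Definition 1.** A *scheme* consists of arbitrary maps of two kinds.

1. The packet sent on each channel at $t_k$ is a function of $k$, of $x$ on $[0,t_k]$, and of $J_0,\dots,J_{k-1}$.
2. The input $u_i$ on $[t_k,t_{k+1}[$ is an integrable function determined by $k$ and by all that controller $i$ has received up to and including $t_k$. This map is defined for every reception record. ∎

Packet size, memory and computation are unrestricted. Messages between controllers are covered, since everything a controller knows before $t_k$ is a function of the data in item 1.

### B. DoS attacks: extent, frequency and duration

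Following [2], DoS on channel $\ell$ occupies a locally finite union of disjoint intervals of the form $\{h\}\cup[h,h'[$. Pulses, for which $h'=h$, are allowed. Let $n_\ell(\tau,t)$ count the intervals that start in $[\tau,t[$. Let $|\Xi_\ell(\tau,t)|$ be the time that the channel spends under DoS in $[\tau,t]$.

**Assumption 2** (*DoS extent*). At all times, the set of channels under DoS belongs to a given nonempty family $\mathcal F$ that is closed under taking subsets. ∎

**Assumption 3** (*DoS frequency and duration*). For given vectors $a_\ell,b_\ell,\rho\in\mathbb R^m_{\ge0}$, some $\kappa\ge0$, and all $t\ge\tau\ge0$,
$$U(\tau,t):=\sum_{\ell=1}^M\big(a_\ell\, n_\ell(\tau,t)+b_\ell\,|\Xi_\ell(\tau,t)|\big)\le\kappa\mathbf 1+\rho\,(t-\tau). \tag{3}$$
∎

Each row of (3) is a budget, which may belong to one channel or be shared by several. Taking $a_\ell=b_\ell=\rho=0$ removes the budgets. We denote by $\mathcal D(\rho,\kappa)$ the set of DoS signals satisfying Assumptions 2 and 3.

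**Definition 2.** System (2) is *resiliently stabilizable* if there are a scheme and $\varepsilon,\sigma>0$ with the following property. For every $\kappa$ there is $\Gamma_\kappa$ such that
$$\|x(t)\|\le\Gamma_\kappa\big(e^{-\sigma t}\|x(0)\|+\|d\|_\infty\big) \tag{4}$$
for all $t$, $x(0)$ and $d$, and all DoS signals in $\mathcal D(\rho+\varepsilon\mathbf 1,\kappa)$. ∎

The margin $\varepsilon$ excludes designs that fail under an arbitrarily small error in the attack rates.

## III. Main result

We first define the capacity and construct the attacks used in the converse.

### A. Coordination capacity and balanced attacks

Fix a set $I$ of controllers. Let $\mathcal G_I$ be the linear space of functions $\gamma:\mathcal F\to\mathbb R$ of the form
$$\gamma(J)=\sum_{i\in I}g_i(\mathcal L_i\setminus J),\qquad g_i(\emptyset)=0 .$$
One may read $g_i$ as the fraction of a mode that controller $i$ cancels, given the channels it hears.

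Given prices $\theta\in\mathbb R^m_{\ge0}$ for the budgets, put $\alpha_\ell:=\theta^Ta_\ell$ and $\beta_\ell:=\Delta\,\theta^Tb_\ell$. These are the costs of starting DoS on channel $\ell$ and of prolonging it by one period. The net cost of jamming $J'$ after $J$ is
$$c_\theta(J,J'):=\sum_{\ell\in J'\setminus J}\alpha_\ell+\sum_{\ell\in J'\cap J}\min\{\alpha_\ell,\beta_\ell\}-\Delta\,\theta^T\rho. \tag{5}$$

**Definition 3.** The *coordination capacity* $C(I)$ is the supremum of the reals $\omega$ for which there are $\theta\ge0$, $W:\mathcal F\to\mathbb R_{>0}$ and functions $\gamma_J\in\mathcal G_I$, $J\in\mathcal F$, such that
$$W(J)\,|1-\gamma_J(J')|\le e^{c_\theta(J,J')-\omega}\,W(J')\qquad\text{for all }J,J'\in\mathcal F. \tag{6}$$
∎

The choice $\theta=0$, $\gamma_J=0$, $W=\mathbf 1$ shows that $C(I)\in[0,\infty]$. For fixed $\theta$ and $\omega$, (6) is a linear program in the variables $W(J)\ge1$ and $W(J)\gamma_J$.

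Call $\nu:\mathcal F\to\mathbb R$ *balanced* if
$$\sum_J\nu(J)=1,\qquad\sum_J\nu(J)\gamma(J)=0\quad\text{for all }\gamma\in\mathcal G_I .$$
For two controllers with private channels, $\langle\{1\}\rangle+\langle\{2\}\rangle-\langle\emptyset\rangle$ is balanced. It jams each channel with total weight one, although it never jams both.

A *balanced tree* of depth $K$ assigns a balanced $\nu_h$ to every word $h$ over $\mathcal F$ of length less than $K$. The weight of a word $v=(v_0,\dots,v_{K-1})$ is
$$\mu(v):=\prod_{k=0}^{K-1}\nu_{(v_0,\dots,v_{k-1})}(v_k).$$
The next lemma shows that averaging with such weights removes the effect of feedback.

**Lemma 1.** Fix a scheme, $\lambda\in\Lambda$, and a balanced tree of depth $K$ for $I_\lambda$. Put $z:=w_\lambda^*x$. Fix $x(0)$, the sets $J_0,\dots,J_{s-1}$, and a disturbance that vanishes on $[t_s,t_{s+K}]$. Let $z_v$ be the value of $z(t_{s+K})$ when $(J_s,\dots,J_{s+K-1})=v$. Then
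$$\sum_v\mu(v)z_v=e^{\lambda K\Delta}z(t_s)+\zeta, \tag{7}$$
where $\zeta$ depends only on $s$, $K$ and what the controllers in $I_\lambda$ have received strictly before $t_s$.

*Proof.* Let $i\in I_\lambda$ and let $h$ be a word of length $k\le K$. Denote by $u_i^h$ the input that controller $i$ produces on $[t_s,t_{s+K}[$ if the first $k$ DoS sets from $t_s$ on are given by $h$ and it receives nothing afterwards.

For $k<K$, the packets sent at $t_{s+k}$ are determined by $h$. Hence $u_i^{hJ}-u_i^h$ depends on $J$ only through $\mathcal L_i\setminus J$, and it vanishes when this set is empty. As a function of $J$, each of its components at each time therefore belongs to $\mathcal G_{I_\lambda}$. Since $\nu_h$ is balanced,
$$\sum_J\nu_h(J)\,u_i^{hJ}=u_i^h .$$
By iteration, $\sum_v\mu(v)u_i^v$ equals the input associated with the empty word, which depends only on data received before $t_s$.

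For $v$ of length $K$, $u_i^v$ is the actual input. On $[t_s,t_{s+K}]$ we have $\dot z=\lambda z+\sum_{i\in I_\lambda}w_\lambda^*\bar B_iu_i$. Variation of constants and $\sum_v\mu(v)=1$ give (7). ∎

To use (7), we need a tree of small norm in which *every* word of nonzero weight respects the budgets on every time window. Discarding even a few expensive words would destroy the identity. We therefore let the prices follow the attacker's debt, a device borrowed from Blackwell's approachability argument [14].

**Lemma 2.** Let $\omega>C(I)$ and $\varepsilon>0$. There are an integer $L\ge1$ and $\kappa\ge0$ such that, for every multiple $K$ of $L$, some balanced tree of depth $K$ has the following properties:

1. $\|\mu\|_1\le e^{\omega K}$.
2. Every word of nonzero weight equals $(J_0,\dots,J_{K-1})$ for a signal in $\mathcal D(\rho+\varepsilon\mathbf 1,\kappa)$ that is inactive from $t_K$ on.

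*Proof.* Fix $\omega_0$ with $C(I)<\omega_0<\omega$. We proceed in three steps.

*Step 1. Duality at fixed prices.* Balanced vectors exist. Otherwise $\mathbf 1\in\mathcal G_I$, and $\gamma_J=\mathbf 1$ would give $C(I)=\infty$. For any $p:\mathcal F\to\mathbb R_{>0}$, linear programming duality yields
$$\max\{s:\ |s\mathbf 1-\eta|\le p\ \text{ for some }\eta\in\mathcal G_I\}=\min_{\nu\text{ balanced}}\ \sum_{J'}|\nu(J')|\,p(J'). \tag{8}$$
The minimum is positive. It is attained in a finite set $\mathcal N$ that does not depend on $p$, namely the vertices of the intersections of the affine space of balanced vectors with the closed orthants.

For $\theta\ge0$, define on positive functions the operator
$$(\mathcal T_\theta W)(J):=\min_{\nu\in\mathcal N}\sum_{J'}|\nu(J')|\,e^{c_\theta(J,J')}W(J').$$
It is positively homogeneous and superadditive. No $W>0$ satisfies $\mathcal T_\theta W\ge e^{\omega_0}W$. Indeed, for such a $W$ we could apply (8) for each $J$, with $p=e^{c_\theta(J,\cdot)}W$, and set $\gamma_J:=\eta/s$ at the optimum. This would give (6) with $\omega_0>C(I)$.

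Let $L\ge1$, and suppose that $\mathcal T_\theta^L\mathbf 1\ge e^{\omega_0L}\mathbf 1$. Then $W:=\sum_{k=0}^{L-1}e^{-\omega_0k}\mathcal T_\theta^k\mathbf 1$ satisfies
$$\mathcal T_\theta W\ge e^{\omega_0}\big(W-\mathbf 1+e^{-\omega_0L}\mathcal T_\theta^L\mathbf 1\big)\ge e^{\omega_0}W,$$
which is impossible. Hence $(\mathcal T_\theta^L\mathbf 1)(J)<e^{\omega_0L}$ for some $J$.

Let $\bar a$ be the largest entry of $\sum_\ell a_\ell$. By (5), $c_\theta(\emptyset,J')\le c_\theta(J,J')+\bar a\|\theta\|_1$. It follows that
$$(\mathcal T_\theta^L\mathbf 1)(\emptyset)\le e^{\omega_0L+\bar a\|\theta\|_1}\qquad\text{for all }L\ge1,\ \theta\ge0. \tag{9}$$

*Step 2. One block.* Fix $L$ with $L\Delta\varepsilon\ge\bar a+1$. The minimizers in $(\mathcal T_\theta^L\mathbf 1)(\emptyset)$ form a balanced tree of depth $L$, with weights $\mu_\theta$.

Consider a word $v$ of length $L$, and set $v_{-1}:=\emptyset$. A channel $\ell\in v_k$ is *held* at step $k$ if $\ell\in v_{k-1}$ and $\beta_\ell<\alpha_\ell$. Otherwise it is *started*. Charge $\Delta b_\ell$ for each hold and $a_\ell$ for each start. Let $e_\theta(v)\in\mathbb R^m$ be the total charge minus $L\Delta(\rho+\varepsilon\mathbf 1)$. Then
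$$\theta^Te_\theta(v)=\sum_{k=0}^{L-1}c_\theta(v_{k-1},v_k)-L\Delta\varepsilon\|\theta\|_1,$$
and (9) gives
$$\sum_v|\mu_\theta(v)|\exp\big(\theta^Te_\theta(v)\big)\le e^{\omega_0L-\|\theta\|_1}. \tag{10}$$

There is $E>0$, independent of $\theta$ and $v$, with $\|e_\theta(v)\|\le E$. Since $\mathcal N$ is finite, every nonzero $|\mu_\theta(v)|$ is at least some $\mu_0\in\,]0,1]$ independent of $\theta$. With $D:=\omega_0L-\ln\mu_0$, inequality (10) implies
$$\theta^Te_\theta(v)\le D-\|\theta\|_1\qquad\text{whenever }\mu_\theta(v)\ne0. \tag{11}$$

*Step 3. Concatenation of blocks.* Choose $\chi>0$ with $\chi E^2/2\le(\omega-\omega_0)L$. Start with the debt $q_0:=0\in\mathbb R^m$. In block $j$ use the tree $\mu_\theta$ with $\theta=\chi q_j$. If the word in this block is $v$, set $q_{j+1}:=[q_j+e_\theta(v)]_+$. After $K/L$ blocks we have a balanced tree of depth $K$. Moreover,
$$\|q_{j+1}\|^2\le\|q_j\|^2+2q_j^Te_\theta(v)+E^2. \tag{12}$$
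From (10) and (12),
$$\sum_v|\mu_\theta(v)|\,e^{\chi\|q_{j+1}\|^2/2}\le e^{\omega L}\,e^{\chi\|q_j\|^2/2}.$$
Iterating this inequality proves item 1.

Now follow a word of nonzero weight. By (11), $q_j^Te_\theta(v)\le D/\chi-\|q_j\|$. By (12), the norm of the debt cannot increase once it is at least $D/\chi+E^2/2$. It never increases by more than $E$ in one block. Hence
$$\|q_j\|\le Q:=D/\chi+E^2/2+E\qquad\text{for all }j.$$
Since $e_\theta(v)\le q_{j+1}-q_j$, the vectors $e_\theta(v)$ of any run of consecutive blocks sum to at most $Q\mathbf 1$.

It remains to realize the word in continuous time. Each start opens a DoS interval, which continues through the subsequent instants at which the channel is held. If $t_k$ is the last instant it covers, close it at $t_k+2^{-k-1}\Delta$. On $[t_k,t_{k+1}[$ the channels under DoS form a subset of $J_k$, so Assumption 2 holds.

The added tails have total length at most $\Delta$ on each channel. Apart from them, the usage $U$ in a block equals its charge. The blocks that meet $[\tau,t]$ have total length at most $t-\tau+2L\Delta$. Therefore
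$$U(\tau,t)\le Q\mathbf 1+(\rho+\varepsilon\mathbf 1)(t-\tau+2L\Delta)+\Delta\sum_\ell b_\ell .$$
This proves item 2, with $\kappa$ independent of $K$. ∎

### B. Stabilization of distributed systems under mobile DoS

**Theorem 1.** Consider system (2) under Assumption 1, with schemes as in Definition 1 and DoS as in Assumptions 2 and 3. The system is resiliently stabilizable if and only if
$$\Delta\operatorname{Re}\lambda<C(I_\lambda)\qquad\text{for all }\lambda\in\Lambda. \tag{13}$$
In that case it is stabilized by the law (14) below, which is linear in the state and uses the packets $(x(t_k),J_{k-1})$.

If instead $\Delta\operatorname{Re}\lambda>C(I_\lambda)$ for some $\lambda\in\Lambda$, then for every $\varepsilon>0$ there is $\kappa$ with the following property. For every scheme, every $x(0)$ and every $\bar d>0$, some signal in $\mathcal D(\rho+\varepsilon\mathbf 1,\kappa)$ and some disturbance with $\|d\|_\infty\le\bar d$ make the state unbounded.

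*Proof.* We prove the three assertions in turn.

*Step 1. Sufficiency.* Let $P_\lambda$ be the real spectral projection of $A$ associated with $\{\lambda,\bar\lambda\}$, and let $X_\lambda$ be its range. Let $i\in I_\lambda$. By Assumption 1 and the Hautus test, the pair $(A|_{X_\lambda},P_\lambda\bar B_i)$ is controllable. The reachable subspace of $(A,\bar B_i)$ is invariant under $P_\lambda$, which is a polynomial in $A$. It therefore contains $X_\lambda$. Hence there is a bounded matrix function $\psi_{i\lambda}$, vanishing on $[\Delta/2,\Delta[$, such that
$$\int_0^\Delta e^{A(\Delta-s)}\bar B_i\,\psi_{i\lambda}(s)\,ds=e^{A\Delta}P_\lambda .$$

For each $\lambda\in\Lambda$, choose a solution $(\omega,\theta,W,\gamma)$ of (6) for $I_\lambda$ with $\omega>\Delta\operatorname{Re}\lambda$. Let $g^\lambda_{i,J}$ be the functions that make up $\gamma_J$. Send $(x(t_k),J_{k-1})$ on all channels and, for $s\in[0,\Delta[$, apply
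$$u_i(t_k+s)=-\sum_{\lambda:\ i\in I_\lambda}g^\lambda_{i,J_{k-1}}(\mathcal L_i\setminus J_k)\,\psi_{i\lambda}(s)\,P_\lambda x(t_k). \tag{14}$$
A controller that receives nothing applies zero, so this is a scheme. It gives
$$P_\lambda x(t_{k+1})=\big(1-\gamma_{J_{k-1}}(J_k)\big)\,e^{A\Delta}P_\lambda x(t_k)+d_k^\lambda, \tag{15}$$
where $\|d_k^\lambda\|$ is at most a constant times $\|d\|_\infty$. At the instants $t_k$, the stable component of $x$ is unaffected by the inputs.

Choose $\varepsilon,\sigma>0$ such that the stable eigenvalues have real part below $-\sigma$ and
$$\Delta\big(\operatorname{Re}\lambda+2\sigma+\varepsilon\|\theta\|_1\big)\le\omega$$
for every $\lambda\in\Lambda$. Take a signal in $\mathcal D(\rho+\varepsilon\mathbf 1,\kappa)$.

A channel in $J_l$ either is under DoS throughout $[t_{l-1},t_l]$, or has a DoS interval starting in $]t_{l-1},t_l]$. In both cases, its term in $c_\theta(J_{l-1},J_l)$ is at most its contribution to $\theta^TU$ over that period. We use this for $j<l<k$ and bound the term $l=j$ by a constant. By (3),
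$$\sum_{l=j}^{k-1}c_\theta(J_{l-1},J_l)\le\text{const}+\|\theta\|_1\big(\kappa+\varepsilon\Delta(k-j)\big).$$
Multiplying the inequalities (6) gives
$$\prod_{l=j}^{k-1}|1-\gamma_{J_{l-1}}(J_l)|\le\frac{\max W}{\min W}\,\exp\Big(\sum_{l=j}^{k-1}c_\theta(J_{l-1},J_l)-\omega(k-j)\Big).$$
Also, $\|e^{At}P_\lambda\|\le\text{const}\cdot e^{(\operatorname{Re}\lambda+\sigma)t}$. The transition map of (15) from $j$ to $k$ thus has norm at most a $\kappa$-dependent constant times $e^{-\sigma\Delta(k-j)}$. Summing the disturbance terms proves (4) at the instants $t_k$. The gains in (14) are bounded, so (4) holds for all $t$.

*Step 2. Necessity.* Suppose that Definition 2 holds with $\varepsilon$ and $\sigma$, while $\Delta\operatorname{Re}\lambda\ge C(I_\lambda)$ for some $\lambda\in\Lambda$. Apply Lemma 2 with $\omega:=\Delta(\operatorname{Re}\lambda+\sigma/2)$.

Take $d=0$ and the two initial states $\pm x_0$, where $x_0$ is real and $w_\lambda^*x_0\ne0$. In Lemma 1 with $s=0$, the term $\zeta$ is the same for both. Subtracting the two identities gives
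$$\sum_v\mu(v)\,(z_v^+-z_v^-)=2e^{\lambda K\Delta}\,w_\lambda^*x_0 .$$
Hence, for one of the signs and some word of nonzero weight,
$$\|x(t_K)\|\ge e^{(\Delta\operatorname{Re}\lambda-\omega)K}|w_\lambda^*x_0|=e^{-\sigma t_K/2}|w_\lambda^*x_0| .$$
The corresponding DoS signal lies in $\mathcal D(\rho+\varepsilon\mathbf 1,\kappa)$, with $\kappa$ independent of $K$. For large $K$ this contradicts (4).

*Step 3. An unbounded trajectory.* Apply Lemma 2 with $C(I_\lambda)<\omega<\Delta\operatorname{Re}\lambda$. We build the attack in stages. Stage $j$ begins with a DoS-free pause of $R\ge1$ periods, where $R\Delta\ge\kappa/\varepsilon$. Let $t_s$ be the end of this pause.

During the stage, the disturbance is zero except on $]t_{s-1},t_s[$, where it equals $\pm d_0(t-t_{s-1})$. Here $d_0$ is a fixed function with $\|d_0\|_\infty\le\bar d$ and
$$z_0:=\int_0^\Delta e^{\lambda(\Delta-r)}\,w_\lambda^*d_0(r)\,dr\ne0 .$$
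The two signs produce the same receptions before $t_s$, and values of $z(t_s)$ that differ by $2z_0$. As in Step 2, some sign and some word of nonzero weight give
$$\|x(t_{s+K})\|\ge e^{(\Delta\operatorname{Re}\lambda-\omega)K}|z_0| .$$
Choose $K$ so that this exceeds $j$. Play the corresponding attack from $t_s$, and begin the next stage at $t_{s+K}$.

The resulting state is unbounded. A window that meets $p\ge1$ attack phases contains $p-1$ whole pauses. Its usage is at most
$$p\kappa\mathbf 1+(\rho+\varepsilon\mathbf 1)\big(t-\tau-(p-1)R\Delta\big)\le\kappa\mathbf 1+(\rho+\varepsilon\mathbf 1)(t-\tau).$$
Thus the whole signal lies in $\mathcal D(\rho+\varepsilon\mathbf 1,\kappa)$. ∎

**Remark 1.** Under (14), a jammed controller does nothing. Predictors, buffers and handshakes on the transmission grid cannot enlarge the region (13), even if they are tuned to $\kappa$. On the other hand, (14) uses the model of the whole plant and shapes the input within a period, which the sample-and-hold law of [1] does not. Steps 2 and 3 do not use Assumption 1 and apply to any left eigenvector. ∎

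**Remark 2** (*Round-robin*). Suppose that the plant is detectable from each $x_i$. The inputs (14) vanish on $[t_k-\Delta/2,t_k[$. For $k\ge1$, any single sensor can therefore reconstruct every $P_\lambda x(t_k)$ from its own measurements on that interval, with an error bounded by a constant times $\|d\|_\infty$. This error enters (15) as a disturbance. With zero input in the first period, Theorem 1 thus also holds when the sensors take turns, one per instant, provided the transmitter knows $J_{k-1}$. ∎

## IV. Explicit resilience bounds

We will repeatedly use the fact that every solution of (6) and every balanced $\nu$ satisfy
$$e^\omega\le\sum_{J'}|\nu(J')|\,e^{c_\theta(\emptyset,J')}. \tag{16}$$
To see this, let $J$ maximize $W$. Insert (6) into $1=\sum_{J'}\nu(J')(1-\gamma_J(J'))$, and use $c_\theta(J,J')\le c_\theta(\emptyset,J')$.

### A. Private channels

Let $n:=|I|\ge1$. With private channels, $\mathcal G_I$ consists of the functions $J\mapsto\sum_{i\in I\setminus J}g_i$ with real gains $g_i$. If $I\in\mathcal F$, taking $J=J'=I$ in (6) gives
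$$\omega\le c_\theta(I,I). \tag{17}$$

For $1\le j\le n$, let $\nu_j$ spread the mass $n/j$ uniformly over the subsets of $I$ of size $j$, and put the mass $-(n-j)/j$ on $\emptyset$. Its total mass is one, and so is the mass of the sets containing any given $i\in I$. Hence $\nu_j$ is balanced whenever these subsets lie in $\mathcal F$.

**Corollary 1.** Consider private channels.

(a) Suppose that any $f\ge1$ channels, but no more, can be under DoS at a time, and that there are no budgets. Then
$$C(I)=\ln\frac{2n-f}{f}\quad\text{if }f<n,\qquad C(I)=0\quad\text{if }f\ge n .$$

(b) Suppose that the extent is unrestricted and that channel $i$ has its own budgets $n_i(\tau,t)\le\kappa+(t-\tau)/\tau_i$ and $|\Xi_i(\tau,t)|\le\kappa+(t-\tau)/T_i$. Then $C(I)=\infty$ if $1/T_i+\Delta/\tau_i<1$ for some $i\in I$, and $C(I)=0$ otherwise.

*Proof.* (a) Here $c_\theta=0$. For $f\ge n$, use (17). For $f<n$, (16) with $\nu_f$ gives the upper bound. The gains $g_i=2/(2n-f)$ give $|1-\gamma|\le f/(2n-f)$ on $\mathcal F$, which attains it with $W=\mathbf 1$.

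(b) Here $\Delta\theta^T\rho=\sum_i(\alpha_i\Delta/\tau_i+\beta_i/T_i)$. If $i\in I$ satisfies the inequality, take $W=\mathbf 1$, $g_i=1$ and $\alpha_i=\beta_i=s$, with all other gains and prices zero. Then (6) holds with $\omega=s(1-1/T_i-\Delta/\tau_i)$ for every $s>0$. If no $i\in I$ satisfies it, then $c_\theta(I,I)\le0$ and (17) applies. ∎

For $f<n$, the value in (a) coincides with the zero-error control capacity of [10] for an input gain in $[n-f,n]$. What Theorem 1 adds in this case is that no processing at the actuators improves it.

We now let the attacker move its resources between subsystems. The extent is unrestricted, and
$$\sum_{i=1}^Nn_i(\tau,t)\le\kappa+\frac{N(t-\tau)}{\tau_D},\qquad\sum_{i=1}^N|\Xi_i(\tau,t)|\le\kappa+\frac{N(t-\tau)}{T}, \tag{18}$$
with $\tau_D,T\in\,]0,\infty]$. Define
$$\varphi:=\frac Nn\,\frac{\Delta}{\tau_D},\qquad\delta:=\frac Nn\,\frac1T,$$
$$G_n(\alpha):=\min_{j\in\{1,\dots,n\}}\frac{ne^{j\alpha}+n-j}{j},\qquad\Phi_n(r):=\sup_{\alpha\ge0}\big(\ln G_n(\alpha)-n\alpha r\big).$$

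**Theorem 2.** Consider private channels with unrestricted extent and the shared budgets (18). Let $|I|=n\ge1$.

(i) $C(I)=\infty$ if and only if $\delta+n\varphi<1$, and $C(I)=0$ if and only if $\delta+\varphi\ge1$.

(ii) If $\delta+\varphi<1$, then
$$\Phi_n(\delta+\varphi)\le C(I)\le(1-\delta)\,\Phi_n\Big(\frac{\varphi}{1-\delta}\Big).$$
In particular, $C(I)=\Phi_n(\varphi)$ for pulse attacks, that is, for $T=\infty$.

(iii) If $n\ge2$ and $(1-1/n)(1-\delta)\le\varphi<1-\delta$, then
$$C(I)=n\,(1-\delta-\varphi)\ln\xi_n,$$
where $\xi_n>1$ is the unique positive root of $(n-1)\xi^n=n\xi^{n-1}+1$.

(iv) For $0<r<1$,
$$\Phi_n(r)\ge\lim_{k\to\infty}\Phi_k(r)=\ln\frac1r+y\,(1-r),$$
where $y\approx0.2785$ solves $ye^{1+y}=1$.

*Proof.* All channels have the same prices $\alpha,\beta\ge0$, and $\Delta\theta^T\rho=n(\alpha\varphi+\beta\delta)$. We prove (i) last.

*Step 1. Proof of (ii).* Take $\beta=\alpha$, $W=\mathbf 1$ and equal gains $g_i=(1+1/G)/n$, where $G:=G_n(\alpha)$. If $|J'\cap I|=j$, then
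$$1-\gamma(J')=\frac{j(G+1)-n}{nG}.$$
This is at least $-1/G$. By the definition of $G$, it is at most $e^{j\alpha}/G$. Thus (6) holds with $\omega=\ln G-n\alpha(\delta+\varphi)$, which proves the lower bound.

Conversely, (17) and (16) with the vectors $\nu_j$ give
$$\omega\le n\beta-n(\alpha\varphi+\beta\delta),\qquad\omega\le\ln G_n(\alpha)-n(\alpha\varphi+\beta\delta).$$
Adding these with weights $\delta$ and $1-\delta$ eliminates $\beta$. It leaves $\omega\le(1-\delta)\ln G_n(\alpha)-n\alpha\varphi$, which proves the upper bound.

*Step 2. Proof of (iii).* Write $\xi=\xi_n$. The function $j\mapsto n\xi^j+n-j-j\xi^n$ is convex and vanishes at $j=n-1$ and $j=n$. It is therefore nonnegative for $j\le n-1$. Hence $G_n(\ln\xi)=\xi^n$, and $\Phi_n(r)\ge n(1-r)\ln\xi$ for all $r$.

The term $j=n$ gives $\ln G_n(\alpha)\le n\alpha$, which we use for $\alpha\le\ln\xi$. For $\alpha\ge\ln\xi$, the term $j=n-1$ gives
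$$\ln G_n(\alpha)\le n\ln\xi+(n-1)(\alpha-\ln\xi).$$
It follows that $\Phi_n(r)=n(1-r)\ln\xi$ for $1-1/n\le r\le1$. Inserting these facts in (ii) proves (iii).

*Step 3. Proof of (iv).* The number $G_n(s/n)$ is the minimum of $F_s(p):=(e^{sp}+1)/p-1$ over $p\in\{1/n,2/n,\dots,1\}$. The function $F_s$ decreases while $sp<1+y$ and increases afterwards. Its minimum over $]0,1]$ is
$$G_\infty(s)=\begin{cases}e^s,&s\le1+y,\\ s/y-1,&s\ge1+y.\end{cases}$$
The function $\ln G_\infty(s)-sr$ is maximal at $s=y+1/r$, where it equals $\ln(1/r)+y(1-r)$. Since $G_n(s/n)\ge G_\infty(s)$, this value is a lower bound on $\Phi_n(r)$.

For large $n$, the grid has a point in $[r/2,3r/4]$, so $G_n(s/n)\le(4/r)e^{3rs/4}$. The supremum defining $\Phi_n(r)$ can thus be restricted to $s=n\alpha\le(4/r)\ln(4/r)$. On this range the minimizer of $F_s$ stays away from zero, so $G_n(s/n)\to G_\infty(s)$ uniformly. The limit follows.

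*Step 4. Proof of (i).* If $\delta+\varphi\ge1$, then $c_\theta(I,I)\le0$, and $C(I)=0$ by (17).

Suppose next that $\delta+\varphi<1\le\delta+n\varphi$. Then $C(I)>0$ by (ii) and (iv). Also $G_n(\alpha)\le(2n-1)e^\alpha$ and $n\varphi/(1-\delta)\ge1$. So (ii) gives $C(I)\le(1-\delta)\ln(2n-1)<\infty$.

Finally, suppose that $\delta+n\varphi<1$. Take $\alpha=s$ and $\beta=s/n$. Call $J$ *full* if $I\subseteq J$. Let $W=e^{-s(n-1)/n}$ on full sets and $W=1$ elsewhere. Let $\gamma_J$ assign gain one to a single $i\in I$, chosen outside $J$ if $J$ is not full, and gain zero to the others.

The left side of (6) vanishes unless $i\in J'$. In that case, the two sums in (5) add up to at least the following values.

| | $J'$ not full | $J'$ full |
|---|---|---|
| $J$ not full | $s$ | $s+(n-1)s/n$ |
| $J$ full | $s/n$ | $s$ |

Each entry equals $s+\ln(W(J)/W(J'))$. Hence (6) holds with $\omega=s(1-\delta-n\varphi)$ for every $s>0$. ∎

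**Remark 3.** For $n=N$, the two boundaries in (i) are $1/T+N\Delta/\tau_D=1$ and $1/T+\Delta/\tau_D=1$. The first expression also appears in [1], where $N$ comes from the length of a Round-robin cycle. Here it comes from the mobility of the attacker, and no scheme removes it. The gains that attain Corollary 1, the pulse case of (ii), and (iii) do not depend on $J_{k-1}$. In those cases acknowledgments are unnecessary. ∎

### B. Multi-hop networks

One might hope that relays and links between controllers remove the limit. Consider an undirected graph with $\bar N$ nodes. These are a node $0$ that holds the measurements, the controllers, and any number of relays.

At $t_k$, each node sends along each of its edges an arbitrary function of what it received before $t_k$. Node $0$ may also use $x$ on $[0,t_k]$. In the spirit of [13], DoS blocks any set of at most $f\ge1$ edges at a time, here in both directions, and there are no budgets. Definition 2 applies with these schemes.

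Let $k(I)$ be the least number of edges whose removal separates node $0$ from every node of $I$. Call $\lambda$ *safe* if $f<k(\{i\})$ for some $i\in I_\lambda$.

**Theorem 3.** Consider this network under Assumption 1, and put $n_\lambda:=|I_\lambda|$.

(a) The system is resiliently stabilizable if every $\lambda\in\Lambda$ that is not safe satisfies $f<k(I_\lambda)$ and $\Delta\operatorname{Re}\lambda<1/(n_\lambda\bar N)$.

(b) If the system is resiliently stabilizable, then every $\lambda\in\Lambda$ that is not safe satisfies $f<k(I_\lambda)$ and $\Delta\operatorname{Re}\lambda<\ln(n_\lambda^2-n_\lambda+1)$.

*Proof.* (a) For a safe mode, let the target set be one controller $i\in I_\lambda$ with $f<k(\{i\})$. For any other mode, let it be $I_\lambda$. Divide time into frames of $\bar N$ periods, and flood the state measured at the start of each frame. As long as no target is informed, more than $f$ edges leave the informed set, so this set grows. Some target is therefore informed by the last period of the frame.

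Inputs are zero until that period. Then each informed target applies the term of (14) for $\lambda$, using the open-loop prediction of the state. Its gain is the reciprocal of the size of the target set. Up to a disturbance term, a frame multiplies $P_\lambda x$ by $e^{A\bar N\Delta}$ times a scalar. This scalar is zero for a safe mode and lies in $[0,1-1/n_\lambda]$ otherwise. Since $(1-1/n_\lambda)e^{1/n_\lambda}<1$, estimate (4) follows.

(b) Let $\partial S$ denote the set of edges leaving a node set $S$. If $\lambda$ is not safe, then $I_\lambda$ is covered by at most $n_\lambda$ sets $S$ with $0\notin S$ and $|\partial S|\le f$. Choose such a cover $S_1,\dots,S_p$ of minimal total size. Counting edges gives the standard inequality
$$|\partial(S\setminus S')|+|\partial(S'\setminus S)|\le|\partial S|+|\partial S'| .$$
If two sets of the cover overlapped, one of them could be replaced by its difference with the other. Hence they are disjoint. If $f\ge k(I_\lambda)$, we use instead a cover with $p=1$.

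Restrict the attacker to subsets of a single $\partial S_j$ at each time. Edges inside the sets $S_j$ are then never attacked. The input of a controller $i\in I_\lambda\cap S_j$ is thus determined by the packets that cross $\partial S_j$, and we set $\mathcal L_i:=\partial S_j$. Let the remaining controllers listen to all edges and to an extra channel that is never attacked. The multi-hop scheme is now a scheme in the sense of Definition 1.

Define
$$\nu:=\sum_j\langle\partial S_j\rangle-\sum_{j<l}\langle\partial S_j\cap\partial S_l\rangle+\binom{p-1}{2}\langle\emptyset\rangle .$$
No edge lies in three of the boundaries. Consequently, for each $j$, the image of $\nu$ under $J\mapsto J\cap\partial S_j$ is $\langle\partial S_j\rangle$. So $\nu$ is balanced, and $\|\nu\|_1\le p^2-p+1$. By (16) and Theorem 1,
$$\Delta\operatorname{Re}\lambda<\ln(p^2-p+1).$$
This excludes $p=1$, so $f<k(I_\lambda)$. The stated bound follows from $p\le n_\lambda$. ∎

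## V. Examples

### A. Example 1

Consider two subsystems with private channels,
$$\dot x_1=\lambda x_2+u_1,\qquad\dot x_2=\lambda x_1+u_2,\qquad\lambda>0 .$$
Either input alone controls the plant, and $I_\lambda=\{1,2\}$.

If at most one channel is jammed at a time, some controller receives the exact state at every instant. Nevertheless, by Corollary 1(a), the system is resiliently stabilizable if and only if $e^{\lambda\Delta}<3$. An optimal law has each controller that is served cancel two thirds of the unstable mode.

Under the shared budgets (18), we have $\xi_2=1+\sqrt2$, and Theorem 2(iii) covers the whole intermediate regime. The system is resiliently stabilizable if and only if
$$\frac1T+\frac{2\Delta}{\tau_D}<1\qquad\text{or}\qquad\frac1T+\frac{\Delta}{\tau_D}+\frac{\lambda\Delta}{2\ln(1+\sqrt2)}<1 .$$
This is the exact counterpart of (1) for this plant.

For $T=\infty$ and $\tau_D=2\Delta$, half of the packets can be lost and the condition is $e^{\lambda\Delta}<1+\sqrt2$. If the same budget is split evenly between the two channels, Corollary 1(b) shows that every $\lambda$ can be stabilized.

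### B. Example 2

Consider the three coupled pendulums of [1], with the matrices printed there. The positions $q$ obey $\ddot q=Sq+0.25\,u$, where
$$S=\begin{bmatrix}-3.75&1.25&0\\1.25&-2.5&1.25\\0&1.25&-3.75\end{bmatrix}.$$
The eigenvalues of $S$ are $-1.25$, $-3.75$ and $-5$, with eigenvectors $(1,2,1)$, $(1,0,-1)$ and $(1,-1,1)$. The eigenvalues of $A$ are thus simple and purely imaginary. The sets $I_\lambda$ are $\{1,2,3\}$, $\{1,3\}$ and $\{1,2,3\}$, and (13) reduces to $C(I_\lambda)>0$.

With private channels and the budgets (18), Theorem 2(i) gives the exact condition
$$\frac1T+\frac{\Delta}{\tau_D}<\frac23 .$$
The weakest point is the antisymmetric mode, on which the middle pendulum cannot act. For reference, the sufficient condition in [1] is $1/T+3\Delta/\tau_D<0.00012$. It concerns simultaneous DoS and a fixed sample-and-hold controller, which is much simpler than (14).

## VI. Conclusions

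We have characterized resilient stabilizability of distributed linear systems under mobile and asynchronous DoS, for single-hop networks and eigenvalues in the closed right half-plane of geometric multiplicity one. The condition contains a limit that has no centralized counterpart. It arises because the controllers cannot agree quickly enough on who acts, and it persists with unlimited data rate and memory.

Several questions remain open. For eigenvalues of higher geometric multiplicity we have only a necessary condition. On multi-hop networks the two bounds of Theorem 3 do not match. Finally, we do not know whether acknowledgments are needed outside the cases listed in Remark 3.
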